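# A Short Proof of Accuracy and Termination in Bayesian Optimization for the Distributionally Robust Chance-constrained Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Inatsu, Takeno, Karasuyama and Takeuchi (2022) proved that their Bayesian optimization method for distributionally robust chance-constrained problems stops in finite time with an accurate answer, with high probability. We give a short, self-contained proof, with the algorithm and its parameters unchanged. It rests on two observations. With high probability, no value of the constraint function lies in the tolerance band below the threshold. Also, a single trial at which the selected design variable has small posterior variances already forces the algorithm to stop. The proof yields stronger conclusions: the error bound falls from $2\xi$ to $\xi$, and the bound on the number of trials falls from $T^2$ to $T$.

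## 1. Introduction

Let $f(x,w)$ and $g(x,w)$ be black-box functions of a design variable $x$ and a random environmental variable $w$. The *chance-constrained* (CC) problem asks for the design with the largest mean of $f$ among those for which $g$ exceeds a threshold $h$ with probability greater than $\alpha$. If the law of $w$ is only known to lie in a family $\mathcal A$, taking worst cases gives the *distributionally robust CC* (DRCC) problem:

$$
\max_x\ \inf_{p\in\mathcal A}\mathbb E_{w\sim p}[f(x,w)]
\quad\text{subject to}\quad
\inf_{p\in\mathcal A}\mathbb P_{w\sim p}(g(x,w)>h)>\alpha .
$$

Inatsu et al. (2022) introduced DRCC-BO, a Bayesian optimization (BO) method for this problem based on Gaussian processes (GPs). Their main result is that it reaches any prescribed accuracy in finitely many trials with high probability. This result consists of an accuracy theorem and two termination theorems, and a fourth theorem transfers it to the CC problem. We reprove all four, numbered as in the arXiv version of their paper.

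### 1.1. Related Work

The only earlier proof known to us is the original one. For accuracy, it imports an estimate from Inatsu et al. (2021), which bounds by $\xi$ the effect on the constraint of the points where $g$ lies in a band $(h-\eta,h]$. The form of the width $\eta$ goes back to Iwazaki et al. (2020), who allow a continuum of environments. For termination, the original proof divides $T^2$ trials into $T$ blocks, extracts a trial of small variance from each block, and applies a second information-gain argument to the extracted trials. When $w$ cannot be controlled, both stages use a concentration inequality for conditional means (Kirschner and Krause, 2018, Lemma 3).

Later work by Inatsu et al. (2024) and Inatsu (2025) treats general robustness measures. It analyzes different acquisition functions and does not give the theorems considered here.

Several ingredients of our proof are known, and we prove each where it is used. The simultaneous credible intervals and the bound on a sum of posterior variances are due to Srinivas et al. (2010). Passing intervals through a worst-case expectation follows Kirschner et al. (2020). The fact that a narrow interval decides the threshold indicator is from Inatsu et al. (2021, Lemma A.3). Our upper and lower bounds on the acquisition function both occur in Inatsu et al. (2022). Deducing termination from one narrow interval is a familiar pattern in level set estimation (Gotovos et al., 2013), and our tail bound for the stopping time uses the standard Chernoff method.

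### 1.2. Contribution

We simplify the proof in three places.

- **Accuracy.** For the prescribed $\eta$ and $\xi<1$, a union bound shows that the band is *empty* with high probability. There is then no error term to control over the candidate distributions.
- **Termination.** One trial of small variance both certifies the selected design and bounds the acquisition function. This removes the blocks, the extracted subsequence and the second information-gain argument, and replaces $T^2$ by $T$.
- **Uncontrollable environments.** The same one-trial lemma, combined with $e^{-s/2}\le 1-s/4$ on $[0,2]$, gives an exponential tail for the stopping time. It replaces both the imported concentration inequality and the repetition of the block argument.

Beyond Gaussian conditioning and elementary calculus, we use only the normal tail bound and, for the CC problem, Hoeffding's inequality.

## 2. Preliminary

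Let $\mathcal X$ and $\Omega$ be finite sets. Put $N=|\mathcal X\times\Omega|$ and write $z=(x,w)$. Trial $t$ observes $f(z_t)$ and $g(z_t)$ with independent centered Gaussian noises of variances $\lambda_f,\lambda_g>0$. Let $\mathcal D_t$ be the history after $t$ trials. There are two settings.

- **Uncontrollable:** the $w_t$ are i.i.d. with an unknown probability function $p^\dagger$, independently of $f$, $g$ and the noises.
- **Simulator:** the algorithm chooses $w_t$.

Let $\mathcal A_t$ be any nonempty family of probability functions on $\Omega$, possibly depending on $\mathcal D_t$. For $v:\Omega\to\mathbb R$, put

$$
\rho_t(v)=\inf_{p\in\mathcal A_t}\sum_{w\in\Omega}v(w)p(w).
$$

Then $\min v\le\rho_t(v)\le\max v$, and for every constant $c$,

$$
v\le v'+c\quad\Longrightarrow\quad \rho_t(v)\le\rho_t(v')+c. \tag{2.1}
$$

Fix $h\in\mathbb R$ and $\alpha<1$. Nonpositive levels are allowed because Theorem 4.4 lowers the level. Define

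$$
F_t(x)=\rho_t(f(x,\cdot)),\qquad G_t(x)=\rho_t(\mathbf 1[g(x,\cdot)>h]).
$$

A design $x$ is *feasible* if $G_t(x)>\alpha$. The optimal value $F_t^*$ is the maximum of $F_t$ over the feasible designs, or $\min_xF_t(x)$ if there are none.

### 2.1. Gaussian Process

The functions $f$ and $g$ are independent centered GPs with kernels $k^f$ and $k^g$. Independence is implicit in the separate posteriors used by Inatsu et al. (2022). As in that paper,

$$
k^f(z,z)\le1,\qquad k^g(z,z)\le1,\qquad \sigma_{\min}^2:=\min_zk^g(z,z)>0 .
$$

For $\phi\in\{f,g\}$, the law of $\phi(z)$ given $\mathcal D_t$ is normal, with mean and variance

$$
\begin{aligned}
\mu_t^\phi(z)&=\boldsymbol k_t(z)^\top(K_t+\lambda_\phi I)^{-1}\boldsymbol y_t,\\
\sigma_t^\phi(z)^2&=k^\phi(z,z)-\boldsymbol k_t(z)^\top(K_t+\lambda_\phi I)^{-1}\boldsymbol k_t(z).
\end{aligned}
$$

Here $\boldsymbol k_t(z)=(k^\phi(z,z_i))_{i\le t}$, $K_t=(k^\phi(z_i,z_j))_{i,j\le t}$, and $\boldsymbol y_t$ lists the observations of $\phi$. We abbreviate

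$$
s_t(z)=\sigma_t^f(z)^2+\sigma_t^g(z)^2\in[0,2].
$$

## 3. The DRCC-BO Method

This section restates the method of Inatsu et al. (2022). The index $t\ge1$ always refers to quantities computed after $t$ observations. Given $\delta\in(0,1)$ and $\xi>0$, their parameters are

$$
\beta_t=2\log\frac{2N\pi^2t^2}{3\delta},\qquad
\eta=\min\left\{\frac{\xi\sigma_{\min}}2,\ \frac{\xi^2\delta\sigma_{\min}}{8N}\right\}. \tag{3.1}
$$

In particular, $\eta<\min\{\xi,\xi^2\}$.

### 3.1. Credible Interval

For $\phi\in\{f,g\}$, let $l_t^\phi=\mu_t^\phi-\beta_t^{1/2}\sigma_t^\phi$ and $u_t^\phi=\mu_t^\phi+\beta_t^{1/2}\sigma_t^\phi$. The interval for $\mathbf 1[g>h]$ has endpoints

$$
l_t^{\mathbf 1}=\mathbf 1[\,l_t^g>h-\eta\,],\qquad
u_t^{\mathbf 1}=\mathbf 1[\,l_t^g>h-\eta\ \text{ or }\ u_t^g>h\,].
$$

Applying $\rho_t$ gives intervals for $F_t$ and $G_t$:

$$
\begin{aligned}
l_t^F(x)&=\rho_t(l_t^f(x,\cdot)), & u_t^F(x)&=\rho_t(u_t^f(x,\cdot)),\\
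l_t^G(x)&=\rho_t(l_t^{\mathbf 1}(x,\cdot)), & u_t^G(x)&=\rho_t(u_t^{\mathbf 1}(x,\cdot)).
\end{aligned}
$$

The design space is partitioned into

$$
\begin{aligned}
H_t&=\{x: l_t^G(x)>\alpha-\xi\},\\
M_t&=\{x: l_t^G(x)\le\alpha-\xi,\ u_t^G(x)>\alpha\},\\
L_t&=\{x: l_t^G(x)\le\alpha-\xi,\ u_t^G(x)\le\alpha\}.
\end{aligned}
$$

### 3.2. Acquisition Function

The current best value is $c_t=\max_{H_t}l_t^F$ if $H_t\ne\emptyset$. Otherwise it is $\min_{M_t}l_t^F$, or $\min_{\mathcal X}l_t^F$ if $M_t$ is also empty. On $H_t\cup M_t$, define

$$
a_t(x)=\max\{u_t^F(x)-c_t,\,0\}\;a_t^G(x),\qquad
a_t^G(x)=\begin{cases}1,&x\in H_t,\\[1mm]
\dfrac{u_t^G(x)-(\alpha-\xi)}{u_t^G(x)-l_t^G(x)},&x\in M_t.\end{cases}
$$

The next design $x_{t+1}$ maximizes $a_t$ over $H_t\cup M_t$. In the simulator setting, $w_{t+1}$ maximizes $s_t(x_{t+1},\cdot)$. Ties are broken by any fixed rule, and the algorithm's choice at the first trial is arbitrary.

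### 3.3. Stopping Conditions

The algorithm stops at the first time $t=\tau$ at which one of the following holds.

- **(S1)** $L_t=\mathcal X$. It then reports that no design is feasible.
- **(S2)** $H_t\neq\emptyset$ and $\max_{H_t\cup M_t}u_t^F-c_t<\xi$. It then returns $\hat x_t\in\arg\max_{H_t}l_t^F$.

## 4. Theoretical Analysis

All statements use the model of Section 2 and the parameters (3.1). The proofs are in Appendix A. We begin with accuracy.

**Definition 4.1.** A design $x$ is *$C$-accurate* at time $t$ if $F_t^*-F_t(x)<C$ and $G_t(x)>\alpha-C$.

**Theorem 4.1.** In either setting, with probability at least $1-3\delta/4$, the following hold for all $t$ and all $\mathcal A_t$.

- Under (S1), $G_t(x)\le\alpha$ for every $x\in\mathcal X$.
- Under (S2), $\hat x_t$ is $\xi$-accurate.

For termination, we use the usual maximum information gain,

$$
\kappa_T^\phi=\max_{z'_1,\dots,z'_T\in\mathcal X\times\Omega}\ \frac12\log\det\Big(I+\lambda_\phi^{-1}\big(k^\phi(z'_i,z'_j)\big)_{i,j\le T}\Big),
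$$

where points may repeat. Put

$$
\Gamma_T=\sum_{\phi\in\{f,g\}}\frac{2\kappa_T^\phi}{\log(1+\lambda_\phi^{-1})},\qquad
\theta_T=\frac{\eta^2}{4\beta_T}.
$$

Note that $\theta_T$ decreases in $T$.

**Theorem 4.2.** In the simulator setting, $\tau\le T$ for every positive integer $T$ such that

$$
T\theta_T\ge\Gamma_T. \tag{4.1}
$$

**Theorem 4.3.** In the uncontrollable setting, suppose that $p_{\min}=\min_wp^\dagger(w)>0$. Then, for every positive integer $T$,

$$
\mathbb P(\tau>T)\le\exp\left(\frac{\Gamma_T}2-\frac{p_{\min}T\theta_T}4\right).
$$

In particular, $\tau\le T$ with probability at least $1-\delta$ whenever

$$
p_{\min}T\theta_T\ge2\Gamma_T+4\log(1/\delta). \tag{4.2}
$$

Both conditions hold for large $T$. Indeed, each kernel matrix above has rank at most $N$ and trace at most $T$, so $\kappa_T^\phi\le\frac N2\log(1+T/\lambda_\phi)$, while $T\theta_T$ has order $T/\log T$.

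Since $\min\{\xi^4,\eta^2\}=\eta^2$, the hypotheses of Theorems 4.2 and 4.3 of Inatsu et al. (2022) read, in our notation,

$$
T\theta_{T^2}>\Gamma_T
\qquad\text{and}\qquad
p_{\min}T\theta_{T^2}>2\Gamma_T+16\log(5/\delta).
$$

These imply (4.1) and (4.2), respectively. Hence, wherever the original theorems guarantee termination within $T^2$ trials, $T$ trials suffice.

Finally, we turn to the CC problem.

**Definition 4.2.** Let $\tilde F$, $\tilde G$ and $\tilde F^*$ be the quantities $F_t$, $G_t$ and $F_t^*$ for the family $\{p^\dagger\}$ and the level $\alpha$. A design $x$ is *$C$-accurate for the CC problem* if $\tilde F^*-\tilde F(x)<C$ and $\tilde G(x)>\alpha-C$.

**Theorem 4.4.** In the uncontrollable setting, let $p_t^*$ be the empirical distribution of $w_1,\dots,w_t$. Run the algorithm at level $\alpha-\xi$ with

$$
\mathcal A_t=\{p:\|p-p_t^*\|_1\le\epsilon_t\},\qquad
\epsilon_t=|\Omega|\sqrt{\frac1{2t}\log\frac{|\Omega|\pi^2t^2}{3\delta}} .
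$$

With probability at least $1-2\delta$, the following hold for every $t$ with $2(1+\beta_1^{1/2})\epsilon_t<\xi$.

- Under (S1), $\tilde G(x)\le\alpha$ for every $x\in\mathcal X$.
- Under (S2), $\hat x_t$ is $2\xi$-accurate for the CC problem.

Table 1 compares the results. Joint guarantees of accuracy and termination follow by adding failure probabilities.

**Table 1.** Guarantees, with their probabilities in parentheses. Here $T$ is the integer in the corresponding original theorem.

| | Inatsu et al. (2022) | This paper |
|---|---|---|
| Accuracy for DRCC | $2\xi\quad(1-\delta)$ | $\xi\quad(1-3\delta/4)$ |
| Trials, simulator | $T^2\quad(1)$ | $T\quad(1)$ |
| Trials, uncontrollable | $T^2\quad(1-\delta)$ | $T\quad(1-\delta)$ |
| Accuracy for CC | $3\xi\quad(1-2\delta)$ | $2\xi\quad(1-2\delta)$ |

## 5. Conclusion

The accuracy of DRCC-BO follows from two union bounds and the monotonicity of the worst-case expectation. Its termination, in both settings, follows from one deterministic fact: as long as the algorithm continues, the selected design has a large posterior variance at some environment. These arguments recover the four original theorems with smaller errors and with the square root of the original bound on the number of trials.

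## References

Gotovos, A., Casati, N., Hitz, G., and Krause, A. (2013). Active learning for level set estimation. *IJCAI*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Inatsu, Y. (2025). Bayesian optimization of robustness measures under input uncertainty: A randomized Gaussian process upper confidence bound approach. arXiv:2504.03172.

Inatsu, Y., Iwazaki, S., and Takeuchi, I. (2021). Active learning for distributionally robust level-set estimation. *ICML*. arXiv:2102.04000.

Inatsu, Y., Takeno, S., Hanada, H., Iwata, K., and Takeuchi, I. (2024). Bounding box-based multi-objective Bayesian optimization of risk measures under input uncertainty. *AISTATS*, PMLR 238. arXiv:2301.11588.

Inatsu, Y., Takeno, S., Karasuyama, M., and Takeuchi, I. (2022). Bayesian optimization for distributionally robust chance-constrained problem. *ICML*, PMLR 162:9602–9621. arXiv:2201.13112.

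Iwazaki, S., Inatsu, Y., and Takeuchi, I. (2020). Bayesian quadrature optimization for probability threshold robustness measure. arXiv:2006.11986.

Kirschner, J., Bogunovic, I., Jegelka, S., and Krause, A. (2020). Distributionally robust Bayesian optimization. *AISTATS*, PMLR 108.

Kirschner, J. and Krause, A. (2018). Information directed sampling and bandits with heteroscedastic noise. *COLT*. arXiv:1801.09667.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*. arXiv:0912.3995.

## Appendix

## A. Proofs

### A.1. Proof of Theorem 4.1

A standard normal variable $Z$ satisfies $\mathbb P(|Z|>b)\le e^{-b^2/2}$ for $b\ge0$. Apply this conditionally on $\mathcal D_t$ and take a union bound. Outside an event of probability at most $2N\sum_{t\ge1}e^{-\beta_t/2}=\delta/2$, we have $l_t^\phi\le\phi\le u_t^\phi$ for both functions, at all points and times. Then $\mathbf 1[g>h]\le u_t^{\mathbf 1}$, so (2.1) gives, for every family $\mathcal A_t$,

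$$
l_t^F\le F_t\le u_t^F,\qquad G_t\le u_t^G .
$$

Thus $L_t$ contains no feasible design, which proves the claim under (S1). Under (S2), every feasible $x$ lies in $H_t\cup M_t$, and so

$$
F_t(x)-F_t(\hat x_t)\le u_t^F(x)-c_t<\xi .
$$

If no design is feasible, then $F_t^*\le F_t(\hat x_t)$ by definition.

It remains to show that $G_t(\hat x_t)>\alpha-\xi$. This is automatic for $\xi\ge1$, so let $\xi<1$. The prior density of each $g(z)$ is at most $1/\sigma_{\min}$. Hence

$$
\mathbb P\big(g(z)\in(h-\eta,h]\text{ for some }z\big)\le\frac{N\eta}{\sigma_{\min}}\le\frac\delta8 .
$$

Exclude this event too. Now $l_t^g(z)>h-\eta$ forces $g(z)>h$, that is, $l_t^{\mathbf 1}\le\mathbf 1[g>h]$. Since $\hat x_t\in H_t$, (2.1) gives $G_t(\hat x_t)\ge l_t^G(\hat x_t)>\alpha-\xi$. The excluded events have total probability less than $3\delta/4$. ∎

### A.2. Proof of Theorem 4.2

**Lemma A.1.** In either setting, if $\tau>t$, then $\max_w s_t(x_{t+1},w)>\theta_t$.

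*Proof.* Suppose not. Then the intervals for $f$ and $g$ at every point $(x_{t+1},w)$ have width at most $2(\beta_t\theta_t)^{1/2}=\eta$.

The values $l_t^{\mathbf 1}$ and $u_t^{\mathbf 1}$ differ only where $l_t^g\le h-\eta$ and $u_t^g>h$, which requires width greater than $\eta$. Therefore $l_t^G(x_{t+1})=u_t^G(x_{t+1})$. This rules out $x_{t+1}\in M_t$, so $x_{t+1}\in H_t$. By (2.1),

$$
c_t\ge l_t^F(x_{t+1})\ge u_t^F(x_{t+1})-\eta ,
$$

and hence $a_t(x_{t+1})\le\eta$.

On $M_t$, the fraction defining $a_t^G$ has numerator greater than $\xi$ and denominator in $(0,1]$. Thus $a_t^G\ge\min\{\xi,1\}$ on $H_t\cup M_t$, and every $x$ in this set satisfies

$$
\min\{\xi,1\}\,\big(u_t^F(x)-c_t\big)\le a_t(x)\le a_t(x_{t+1})\le\eta<\xi\min\{\xi,1\}.
$$

So (S2) holds at time $t$, contradicting $\tau>t$. ∎

We also need the variance bound of Srinivas et al. (2010): for every sequence $z_1,\dots,z_{T+1}$,

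$$
\sum_{t=1}^Ts_t(z_{t+1})\le\Gamma_T. \tag{A.1}
$$

To verify it, fix $\phi$, write $\lambda=\lambda_\phi$, and let $K$ be the kernel matrix of $z_2,\dots,z_{T+1}$. Let $v_t$ be the posterior variance at $z_{t+1}$ computed from $z_2,\dots,z_t$ alone. Dropping an observation cannot decrease a GP variance, so $\sigma_t^\phi(z_{t+1})^2\le v_t\le1$. The numbers $1+v_t/\lambda$ are the successive pivots in Gaussian elimination of $I+K/\lambda$. By concavity of the logarithm,

$$
\log(1+\lambda^{-1})\sum_{t=1}^Tv_t\le\sum_{t=1}^T\log(1+v_t/\lambda)=\log\det(I+K/\lambda)\le2\kappa_T^\phi .
$$

Dividing by $\log(1+\lambda^{-1})$ and summing over $\phi$ gives (A.1).

In the simulator setting, $w_{t+1}$ attains the maximum in Lemma A.1. If $\tau>T$, every term in (A.1) therefore exceeds $\theta_T$. This gives $T\theta_T<\Gamma_T$, contrary to (4.1). ∎

### A.3. Proof of Theorem 4.3

Put $Y_t=\exp(-s_t(z_{t+1})/2)$ if $\tau>t$, and $Y_t=0$ otherwise. Given $\mathcal D_t$ with $\tau>t$, the design $x_{t+1}$ is fixed, and $w_{t+1}$ attains the maximum in Lemma A.1 with probability at least $p_{\min}$. Since $e^{-s/2}\le1-s/4$ on $[0,2]$, for $t\le T$ we obtain

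$$
\mathbb E[Y_t\mid\mathcal D_t]\le\mathbf 1[\tau>t]\,\big(1-p_{\min}\theta_T/4\big)\le e^{-p_{\min}\theta_T/4}.
$$

On $\{\tau>T\}$, (A.1) gives $Y_1\cdots Y_T\ge e^{-\Gamma_T/2}$. As $Y_1,\dots,Y_{t-1}$ are determined by $\mathcal D_t$, successive conditioning yields

$$
e^{-\Gamma_T/2}\,\mathbb P(\tau>T)\le\mathbb E[Y_1\cdots Y_T]\le e^{-p_{\min}T\theta_T/4}. \qquad ∎
$$

### A.4. Proof of Theorem 4.4

We follow the original reduction. Hoeffding's (1963) inequality for an average of $t$ independent Bernoulli variables gives $\mathbb P(|p_t^*(w)-p^\dagger(w)|>r)\le2e^{-2tr^2}$. For $r=\epsilon_t/|\Omega|$, the right side is $6\delta/(|\Omega|\pi^2t^2)$. Summing over $w$ and $t$ shows that $p^\dagger\in\mathcal A_t$ for all $t$, except with probability at most $\delta$.

The normal tail bound gives $\max_z|f(z)|\le\beta_1^{1/2}$, except with probability at most $Ne^{-\beta_1/2}<\delta/4$. Hence, with probability at least $1-2\delta$, both facts hold together with the conclusions of Theorem 4.1 at level $\alpha-\xi$.

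On this event, every $p\in\mathcal A_t$ satisfies $\|p-p^\dagger\|_1\le2\epsilon_t$. Consequently, for every $v:\Omega\to\mathbb R$,

$$
0\le\sum_wv(w)p^\dagger(w)-\rho_t(v)\le2\epsilon_t\max_w|v(w)| .
$$

When $2(1+\beta_1^{1/2})\epsilon_t<\xi$, it follows that

$$
F_t\le\tilde F<F_t+\xi,\qquad G_t\le\tilde G<G_t+\xi .
$$

Under (S1), we have $G_t\le\alpha-\xi$ everywhere, so $\tilde G<\alpha$ everywhere.

Under (S2), we have $\tilde G(\hat x_t)\ge G_t(\hat x_t)>\alpha-2\xi$. Any $x$ with $\tilde G(x)>\alpha$ has $G_t(x)>\alpha-\xi$, so it is feasible at the level used by the algorithm. Therefore

$$
\tilde F(x)<F_t(x)+\xi<F_t(\hat x_t)+2\xi\le\tilde F(\hat x_t)+2\xi .
$$

If there is no such $x$, then $\tilde F^*\le\tilde F(\hat x_t)$ by definition. ∎
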